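# OS-SIFT: The Optimal Trade-off Between Rounds and Samples in Optimal Stopping via Surrogate-Guided Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional optimal stopping problems are usually accessed through a simulator. Methods with model-free guarantees draw one scenario tree whose shape is fixed in advance, and the best known bound for horizon $T$ and accuracy $\varepsilon$ is $e^{O(1/\varepsilon^2)}T^{O(1/\varepsilon)}$ samples. Inspecting samples before drawing more could be cheaper, but it costs rounds of interaction. We determine this trade-off up to constants in the exponent. For $T=1/\varepsilon=n$, the minimax number of samples with $R$ rounds is
$$n^{\Theta(1+\log n/\log 2R)}.$$
Thus a single scenario tree needs quasi-polynomial size, and polynomially many samples suffice if and only if polynomially many rounds are allowed. The lower bound holds for all randomized algorithms, even when a round may simulate trees of any shape and depth. The upper bound is attained by OS-SIFT (Optimal Stopping via Surrogate Improvement and Filtering of Times), which assumes only bounded rewards.

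## 1 Introduction

**1) Background and Motivation:** Optimal stopping is among the simplest planning problems in reinforcement learning. It underlies sequential testing, option pricing and the Gittins index. When the state is high-dimensional or is an entire history, one wants guarantees that depend only on the horizon $T$ and the accuracy $\varepsilon$.

Goldberg and Chen (2018) showed that $\exp(200\varepsilon^{-2})T^{6/\varepsilon}$ simulated paths suffice, up to a factor depending on the confidence level. They left tighter bounds open. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known. This includes algorithms that, like theirs, fix the shape of their scenario tree in advance.

A fixed tree can be sent to many machines at once. An adaptive method must repeatedly wait for results before it knows where to simulate next. We therefore ask: *how many samples does optimal stopping require with $R$ rounds of simulation?*

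**2) Technical Challenges:** For a lower bound, the difficulty is that rewards are visible, so simple hard instances reveal where the tree should branch. An algorithm can also guess the branching points and overlap work on different subproblems. We hide the branching points behind smaller hard instances and show that some round must make many correct guesses at once.

For an upper bound, a constant number of nested simulations reduces the error by a constant factor. However, each reduction evaluates the previous approximation at all $T$ times along a path. Almost all of these times must be discarded using cheap approximations, without accumulating error and without scanning paths sequentially.

**3) Main Contributions:**

- We prove that $R$ rounds require $n^{\Omega(1+\log n/\log 2R)}$ samples, where $n=\min\{T,1/\varepsilon\}$. In particular, no algorithm with $n^{o(1)}$ rounds uses $\mathrm{poly}(n)$ samples.
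- We propose OS-SIFT, which uses $R$ rounds and $(T/\varepsilon)^{O(1+\log(1/\varepsilon)/\log 2R)}$ samples. The bounds match for every $R$ whenever $T$ and $1/\varepsilon$ are polynomially related.
- We show that the same trade-off holds for executing an $\varepsilon$-optimal stopping rule.

## 2 Related Work

**1) Nested Simulation:** Random trees (Broadie and Glasserman, 1997) and sparse sampling (Kearns et al., 2002) have cost exponential in the horizon. Multilevel methods (Zhou et al., 2021; Syed and Wang, 2023) obtain $\varepsilon^{-2}$-type rates, with constants that grow exponentially in the horizon. Beck et al. (2023) obtain cost $\varepsilon^{-c}$ for discounted problems, with $c$ depending on the discount factor. The closest work is Goldberg and Chen (2018), which Baas et al. (2023) apply to Gittins indices. AmaniHamedani et al. (2026) also use a recursive estimator whose depth appears in the exponent of the horizon.

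**2) Duality and Date Selection:** Martingale duality replaces stopping by pathwise optimization (Davis and Karatzas, 1994; Rogers, 2002; Haugh and Kogan, 2004). Our contraction step is a randomly truncated form of the supersolution iteration of Chen and Glasserman (2007) and Jamshidian (2007). We add a horizon-free geometric rate, proved by a prophet inequality in the spirit of Hill and Kertz (1983). Skipping unpromising exercise dates is a known practical device (Broadie and Cao, 2008). Our rule for doing so rests on the classical last-exit decomposition of Markov chains. Calling coarse estimators more often than fine ones is the multilevel principle (Giles, 2008).

**3) Limited Adaptivity:** Trade-offs between rounds and queries are known in convex optimization (Nemirovski, 1994), submodular maximization (Balkanski and Singer, 2018) and boosting (Karbasi and Larsen, 2024). We know of none for optimal stopping. Our basic gate is related to the processes with equal laws but different conditional laws studied by Hoover and Keisler (1984). Our counting argument uses the light edges of Sleator and Tarjan (1983).

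## 3 The Proposed OS-SIFT Algorithm

**1) System Setting:** A Markov kernel $P$ acts on a measurable space of live states together with an absorbing state $\dagger$. Every trajectory visits at most $T\ge2$ live states. A state may be a whole history, so this covers arbitrary processes. Stopping at $x$ pays $Z(x)\in[0,1]$. All functions and estimates are zero at $\dagger$. The value function satisfies
$$V=\max\{Z,PV\}.$$

An algorithm grows a *sample tree* from a root $x_0$. In each *round*, it attaches a finite forest of any shape, chosen using what it has seen so far. The simulator then fills in the new vertices from the top down. Each receives an independent draw from $P$ at its parent's state and counts as one *sample*. All new states and rewards are revealed.

Let $\mathsf S(T,\varepsilon,R)$ be the least sample budget with which some $R$-round randomized algorithm estimates $V(x_0)$ within $\varepsilon$, with probability at least $2/3$, on every instance.

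**2) Building Blocks:** For each live $x$, add a dummy state $x^-$ that has reward zero and moves to $x$. Dummy states serve only as starting points. Stopping times may be randomized and never exceed the hitting time of $\dagger$.

**Definition 3.1 (Surrogate).** A *$\delta$-surrogate* is a function $U$ with $PU\le U$ and $V\le U\le V+\delta$, together with an unbiased estimator of $U(x)$ with variance at most $\delta^2$ for every $x$. We set $U(x^-)=U(x)$.

Suppose each visited state $y$ is marked independently with probability $\nu(y)$. Let $P_\nu$ be the kernel that jumps to the next marked state, or to $\dagger$ if there is none. For $Q=P_\nu$, define $V_Q=\max\{Z,QV_Q\}$. Then $V_Q\le V$, and $PU\le U$ implies $QU\le U$.

**Definition 3.2 (Stage).** A *$(\delta,\alpha,N)$-stage*, with integer $N\ge2$, is a kernel $Q=P_\nu$ and a function $U$ such that:

- **(S1)** $QV_Q\ge PV-\alpha$, and hence $V_Q\ge V-\alpha$.
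- **(S2)** $a:=U-QU\ge0$ and $V\le U\le V_Q+\delta$.
- **(S3)** For every $x$ and every stopping time $\sigma$ of the $Q$-chain,
$$\mathbb E_x\sigma\le N\Big(1+\frac{V(x)-\mathbb E_xV(X_\sigma)}{\delta}\Big).$$
- **(S4)** An *oracle* returns unbiased estimates $\hat U(x),\hat a(x)$ of $U(x),a(x)$, each with variance at most $\delta^2$.

Here $\alpha$ is the loss from skipping times, and $N$ acts as the remaining horizon. The *raw stage* has $Q=P$, $U=1$ on live states, and $\hat a(x)=\mathbf 1\{Y=\dagger\}$ with $Y\sim P(x,\cdot)$. Its parameters are $(2,0,T+1)$.

**3) The OS-SIFT Algorithm:** We use three operations on stages. Every call uses fresh randomness.

FILTER shortens the horizon. It tends to discard a stopping opportunity if an equally good one is likely to follow soon.

> **Algorithm 1: FILTER$(K)$**, for an integer $K\ge4$. Put $\eta=\delta/K$.
>
> To *tag* a state, average $(10NK)^2$ oracle calls to get $\hat a$ and $\hat c=\hat U-Z$. The tag consists of $\tilde a=\hat a_+$ and the *level* $\ell=\min\{2K,\lceil\hat c_+/\eta\rceil\}$.
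>
> A *probe* from a tagged state $x$ repeats two steps:
> 1. *Escape* with probability $1/N$. Independently, escape with probability $\min\{1,\tilde a/\delta\}$, using the current tag.
> 2. Take a $Q$-step and escape if it reaches $\dagger$. Otherwise tag the new state, and *return* if its level is at most that of $x$.
>
> Tag each visited state and *keep* it if any of the following holds:
> - it wins an independent *free pass* of probability $1/N$;
> - $\tilde a\ge\delta$;
> - one of $6K$ independent probes escapes.
>
> The new kernel $Q'$ jumps to the next kept state. The function $U$ is unchanged.

CONTRACT improves $U$ by a pathwise minimization.

> **Algorithm 2: CONTRACT.** Put $q=1/(320N)$.
> 1. Draw $G\ge0$ with $\Pr(G=g)=q(1-q)^g$, and a $Q$-path $X_0=x,\dots,X_G$.
> 2. For $t<G$, average $(64/q)^2$ oracle calls at $X_t$ to get $\hat a_t$ and $\hat c_t=\hat U-Z(X_t)$.
> 3. With $\hat A_t=\sum_{s<t}\hat a_s$, set
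> $$H(x)=\min\Big\{\min_{t<G}(\hat A_t+\hat c_t),\ \hat A_G-\delta\,\mathbf 1\{X_G\ne\dagger\}\Big\}.$$
> 4. The new function is $U'=U-\mathbb EH+\delta/32+\alpha$ on live states.

SWAP replaces $U$ by a more accurate surrogate and leaves $Q$ unchanged. Appendix B gives the new oracle for each operation.

> **Algorithm 3: OS-SIFT$(b,J)$.** Put $\delta_j=2^{-bj}$ and $U_0=1$ on live states.
>
> For $j=0,\dots,J-1$, define $U_{j+1}$ as follows:
> 1. Start from the raw stage.
> 2. For $g=j,\lfloor j/2\rfloor,\lfloor j/4\rfloor,\dots,0$: SWAP in $U_{j-g}$ unless $g=j$, then apply FILTER$(2^{b+8+(b+1)g})$.
> 3. Apply CONTRACT until $\delta\le\delta_{j+1}/2$.
> 4. Set $U_{j+1}(x)=QU(x^-)+\alpha$, with estimator $\hat U(x^-)-\hat a(x^-)+\alpha$.
>
> Output one estimate of $U_J(x_0)$.

The surrogates are recursive procedures and are never tabulated. The integer $b\ge1$ trades samples for rounds.

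## 4 Theoretical Complexity Analysis

### 4.1 Lower Bound for All Algorithms

**Theorem 4.1 (Lower Bound).** Let $b\ge2$ and $m\ge1$ be integers. If $T\ge mb2^b+2$, $\varepsilon\le2^{-5bm}/10$ and $R\le(5/4)^{m/2}$, then
$$\mathsf S(T,\varepsilon,R)+1\ \ge\ \frac{2^{b^2m/40}}{2\sqrt R}.$$

The proof is in Appendix B.1. For fixed $b$, the hard instances have horizon $O(\log(1/\varepsilon))$, while the bound on $R$ is a power of $1/\varepsilon$. So the need for many rounds does not come from long trajectories.

### 4.2 Upper Bound for OS-SIFT

**Theorem 4.2 (Upper Bound).** There is an absolute constant $C$ such that, for all $T\ge2$, $\varepsilon\le1/2$ and $R\ge1$,
$$\mathsf S(T,\varepsilon,R)\le(T/\varepsilon)^{C(1+\log(1/\varepsilon)/\log 2R)}.$$
The same bound holds for the expected cost of achieving root mean square error $\varepsilon$.

The proof is in Appendix B.2.

### 4.3 The Optimal Trade-off

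**Corollary 4.3.** Let $n=\min\{T,1/\varepsilon\}$ be sufficiently large, and suppose $\log T=\Theta(\log(1/\varepsilon))$. Then, for every $R\ge1$,
$$\mathsf S(T,\varepsilon,R)=n^{\Theta(1+\log n/\log 2R)}.$$
The same bounds hold for executing a stopping rule with expected reward at least $V(x_0)-\varepsilon$, using $R$ rounds per decision.

| Rounds $R$ | Minimax samples |
|---|---|
| $1$ | $n^{\Theta(\log n)}$ |
| $(\log n)^{\Theta(1)}$ | $n^{\Theta(\log n/\log\log n)}$ |
| $n^\gamma$, $0<\gamma\le1$ | $n^{\Theta(1/\gamma)}$ |

## 5 Conclusion

We characterized the samples needed for general optimal stopping under every budget of rounds, when the horizon and inverse accuracy are polynomially related. The constants in the two exponents do not match, and those of OS-SIFT are too large for practical use. The sharp constants remain open, as does the regime where $T$ and $1/\varepsilon$ are not polynomially related.

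## References

- AmaniHamedani, Aouad, Işık, Kesselheim, Saberi (2026). Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.
- Baas, Boucherie, Braaksma (2023). A sampling-based method for Gittins index approximation. arXiv:2307.11713.
- Balkanski, Singer (2018). The adaptive complexity of maximizing a submodular function. *STOC*.
- Beck, Jentzen, Kleinberg, Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Broadie, Cao (2008). Improved lower and upper bound algorithms for pricing American options by simulation. *Quant. Finance*.
- Broadie, Glasserman (1997). Pricing American-style securities using simulation. *J. Econ. Dyn. Control*.
- Chen, Glasserman (2007). Additive and multiplicative duals for American option pricing. *Finance Stoch.*
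- Davis, Karatzas (1994). A deterministic approach to optimal stopping. In *Probability, Statistics and Optimisation*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Goldberg, Chen (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. Later titled *Polynomial time algorithm for optimal stopping with fixed accuracy*.
- Haugh, Kogan (2004). Pricing American options: A duality approach. *Oper. Res.*
- Hill, Kertz (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. AMS*.
- Hoover, Keisler (1984). Adapted probability distributions. *Trans. AMS*.
- Jamshidian (2007). The duality of optimal exercise and domineering claims. *Stochastics*.
- Karbasi, Larsen (2024). The impossibility of parallelizing boosting. *ALT*.
- Kearns, Mansour, Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*
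- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Rogers (2002). Monte Carlo valuation of American options. *Math. Finance*.
- Sleator, Tarjan (1983). A data structure for dynamic trees. *JCSS*.
- Syed, Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Zhou, Wang, Blanchet, Glynn (2021). Unbiased optimal stopping via the MUSE. arXiv:2106.02263.

## Appendix A: Notation

For a stage, write $c=U-Z\ge0$, $W=U-V_Q$ and $A_t=\sum_{s<t}a(X_s)$. Then
$$W=\min\{c,\,a+QW\}\in[0,\delta].\tag{A.1}$$
Optional stopping gives $\mathbb E_xA_\sigma=U(x)-\mathbb E_xU(X_\sigma)$. Since $0\le U-V\le\delta$,
$$\big|\mathbb E_xA_\sigma-\big(V(x)-\mathbb E_xV(X_\sigma)\big)\big|\le\delta,\qquad \mathbb E_x\sigma\le N(2+\mathbb E_xA_\sigma/\delta).\tag{A.2}$$

We count rounds using random trees of a standard shape. A *$(0,w)$-comb* at $x$ is a single *slot* at $x$. An *$(h,w)$-comb* of $Q$ at $x$ consists of:

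- $w$ independent $Q$-paths from $x$, whose lengths are independent and geometric on $\{1,2,\dots\}$ with mean $w$;
- an independent $(h-1,w)$-comb at every vertex of each path, including its start.

For $w\ge2$, the expected numbers of edges and of slots are each at most $(w^2+w)^h\le w^{3h}$.

Fix $h=9(b+3)$. A surrogate has *complexity $(B,\rho)$* if its estimator uses at most $B$ expected samples and at most $\rho$ rounds, from every state. A stage has *complexity $(F,r)$* if, from every state:

- its oracle uses at most $F$ expected samples and $r$ rounds;
- for every $w\ge2$, an $(h,w)$-comb of $Q$ can be drawn with at most $w^{3h}F$ expected samples and $r$ rounds.

Independent calls at known states run in the same rounds.

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

**Step 1: Hiding the states.** We build a finite chain and show the algorithm only rewards and some structural information. This loses no generality.

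To see why, take as states the strings over $\{1,\dots,A\}$, where a transition appends a uniform symbol. Assign hidden states to all strings by running the finite chain independently along the edges. Each string inherits the reward of its hidden state, and moves to $\dagger$ if that state is terminal. By the law of large numbers and backward induction, the values converge in probability to those of the finite chain as $A\to\infty$. Among $M$ samples, a string repeats with probability at most $M^2/A$. Without repeats, the algorithm could have generated the names itself.

**Step 2: The instance.** Let $L=b2^b$ and $p=1/(2L)$. We define *blocks* of ranks $0,\dots,m$. A block of rank $j$ takes an input bit $\beta$ and has value $v_j+\gamma_j\beta$. A rank-0 block is a terminal state with reward $\beta$, so $v_0=0$ and $\gamma_0=1$.

A block of rank $j\ge1$ has positions $1,\dots,L$, all with reward $v_j:=v_{j-1}+\gamma_{j-1}/2$. The positions form $b$ consecutive segments of length $2^b$. On entry, one hidden *gate* is drawn uniformly and independently in each segment. Set $u_{L+1}=p\gamma_{j-1}$. Set $u_t=(1-p)u_{t+1}$ at non-gates and $u_t=(1-p)u_{t+1}/4$ at gates.

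A state at position $t$ has an input bit $\beta$ and a hidden register $z$. Position 1 receives the block's input.

- At a non-gate, $z=\beta$.
- At a gate, $z=1/2$ if $\beta=0$, and $z$ is uniform on $\{0,1\}$ if $\beta=1$.

There are two kinds of transition.

- With probability $1-p$, a *main* edge leads to position $t+1$ with input $\mathrm{Bernoulli}(z)$. For $t=L$, it instead enters a rank-$(j-1)$ block with input $\mathrm{Bernoulli}(1/2+pz)$.
- With probability $p$, a *side* edge enters a rank-$(j-1)$ block with input $\mathrm{Bernoulli}(1/2-\theta_t)$. Here $\theta_t=0$ at non-gates, and $\theta_t=(1-p)u_{t+1}/(2p\gamma_{j-1})\le1/2$ at gates.

We claim that entering position $t$ with input $\beta$ has expected value $v_j+u_t\beta$. By backward induction, the continuation value is $v_j+(1-p)u_{t+1}z$ at a non-gate and $v_j+(1-p)u_{t+1}(z-1/2)$ at a gate. At a gate, $\mathbb E(z-1/2)_+=\beta/4$. This proves the claim. Whatever the gate positions,
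$$\gamma_j=u_1=(1-p)^L4^{-b}p\,\gamma_{j-1}\ge2^{-5b}\gamma_{j-1}.$$
Also $v_j+\gamma_j\le v_{j-1}+\gamma_{j-1}\le1$, so all rewards lie in $[0,1]$.

The root has reward zero and enters a rank-$m$ block whose input is a secret uniform bit $\beta^*$. The horizon is at most $mL+2$, and $\gamma_m\ge10\varepsilon$. So an $\varepsilon$-accurate estimate identifies $\beta^*$.

**Step 3: What the algorithm can know.** Consider an algorithm with $M$ samples, and let $\mathcal T_r$ be its tree after round $r$. We reveal the *skeleton*: all ranks, positions and edge types. Edge types are drawn independently of bits and gates.

In the sample tree, a block means an entry vertex together with its descendants of the same rank. These vertices share their gates. Its *sub-blocks* are the blocks entered directly from it. Call a vertex *informative* if it is:

- of rank 0;
- a non-gate vertex with an informative main child; or
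- a gate vertex with at least two informative main children.

A block is *solved* if its entry is informative. It is *exposed* if one of its sub-blocks is solved. An unexposed block of positive rank has no informative vertex. Changing the gates of unexposed blocks therefore changes none of these classifications.

**Lemma B.1.** Condition on the algorithm's randomness, the skeleton and rewards of $\mathcal T_r$, and the exposed blocks with their gates. Then the gates of unexposed blocks are independent and uniform. If no rank-$m$ block is solved, $\beta^*$ is also uniform.

*Proof.* Fix the skeleton and all gates. Let $\Lambda_v(\beta)$ be the likelihood of the terminal rewards in the subtree of $v$, given input $\beta$ at $v$. For positive rank,
$$\Lambda_v(\beta)=\mathbb E\Big[\prod_{y\text{ main child}}\mathbb E[\Lambda_y(\beta_y)\mid z]\ \Big|\ \beta\Big]\prod_{y\text{ side child}}\mathbb E\Lambda_y(\beta_y).$$

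By induction from the leaves, $\Lambda_v$ is constant in $\beta$ unless $v$ is informative. The only nontrivial case is a gate with one informative main child. There the product is affine in $z$, and $\mathbb E[z\mid\beta]=1/2$.

If $v$ lies in an unexposed block, all its children have constant likelihoods, so $\Lambda_v=\prod_y\Lambda_y$. Hence the total likelihood does not depend on the gates of unexposed blocks. It does not depend on $\beta^*$ if no rank-$m$ block is solved. The algorithm's choices are functions of the conditioned data, so Bayes' rule completes the proof. ∎

Success with probability $2/3-o(1)$ thus requires that some rank-$m$ block be solved with probability at least $1/4$.

**Step 4: Many simultaneous guesses are unlikely.** An edge of $\mathcal T_r$ is *light* if the child's subtree has at most half as many vertices as the parent's. A path from the root has at most $\log_2(M+1)$ light edges. Of any two edges leaving a vertex, at least one is light.

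A light edge is *$r$-lucky* if it leaves a gate vertex of a block that was absent from, or unexposed in, $\mathcal T_{r-1}$. Let $E_r$ be the event that some root path has at least $\Gamma=\lceil bm/20\rceil$ such edges.

Condition on the data of Lemma B.1 after round $r-1$ and on the skeleton of $\mathcal T_r$. This fixes the light edges, and the relevant gates remain independent and uniform. Any $\Gamma$ given edges on a path are all lucky with probability at most $2^{-b\Gamma}$. There are at most $M+1$ root paths, and each has at most $M+1$ subsets of light edges. Therefore
$$\Pr\Big(\bigcup_rE_r\Big)\le R(M+1)^2\,2^{-b^2m/20}.\tag{B.1}$$

**Step 5: Few rounds force many guesses.** For a solved block $B$, let $r(B)$ be the first round in which it is solved. We define a distribution $\mu_B$ on $\{1,\dots,r(B)\}$. For rank 0, it is the point mass at $r(B)$.

For positive rank, let $B'$ be a sub-block that is solved earliest. In $\mathcal T_{r(B)}$, start at the entry of $B$ and select one informative main child at each non-gate and two at each gate. The selected tree ends in solved sub-blocks $B_1,\dots,B_{2^b}$. Put
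$$\mu_B=\tfrac12\mu_{B'}+\tfrac12\,2^{-b}\textstyle\sum_i\mu_{B_i}.$$

Suppose a rank-$m$ block is solved, and choose a round $r$ to which it gives mass at least $1/R$. We descend one rank at a time. At a block $B$, write $\mu=\mu_B(r)>0$, $x=\mu_{B'}(r)$ and $y=2^{-b}\sum_i\mu_{B_i}(r)$.

*Case 1: $\max\{x,y\}\ge5\mu/4$.* Move to a sub-block of mass at least $5\mu/4$.

*Case 2: $\max\{x,y\}<5\mu/4$.* Then $x,y>3\mu/4$. Since $x>0$, we have $r(B')\ge r$, so $B$ is not exposed in $\mathcal T_{r-1}$. Give each selected vertex the average of the masses $\mu_{B_i}(r)$ below it, and walk down the selected tree.

At a gate, move to a child with at least $1+1/b$ times the current mass, if there is one. Otherwise both children have more than $1-1/b$ times that mass. A vertex of positive mass has a descendant created in round $r$, so both children lie in $\mathcal T_r$. Take a light edge, which is $r$-lucky.

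If the second option is used $g$ times, we reach a sub-block of mass at least
$$\tfrac34\mu\,\Big(1+\frac1b\Big)^b\Big(\frac{b-1}{b+1}\Big)^g\ \ge\ \tfrac54\,9^{-g/b}\mu .$$
Here we used $(1+1/b)^b\ge2$ and $((b+1)/(b-1))^b\le9$.

Let $\bar g$ be the total of these counts over the descent. The final mass is at most one, so $R\ge(5/4)^m9^{-\bar g/b}$. Since $R\le(5/4)^{m/2}$,
$$\bar g\ge bm\,\frac{\ln(5/4)}{2\ln9}\ge\frac{bm}{20}.$$
Thus $E_r$ occurs. The left side of (B.1) is therefore at least $1/4$, which proves the theorem. ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.3

The next three lemmas start from a $(\delta,\alpha,N)$-stage of complexity $(F,r)$. They are proved in Appendices B.3–B.5.

**Lemma B.2 (Filter).** FILTER$(K)$ gives a $(2\delta,\ \alpha+4\delta/K,\ O(K^2))$-stage of complexity $((NK)^{O(h)}F,\ O(r))$.

**Lemma B.3 (Contract).** If $\alpha\le\delta/8$, CONTRACT gives a $(3\delta/4,\alpha,N)$-stage. Its oracle is computed from one $(3,w)$-comb of $Q$ and one old oracle call per slot, where $w=O(N^2)$ depends only on $N$.

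**Lemma B.4 (Swap).** Let $\alpha\le\delta'\le\delta/2$. Swapping in a $\delta'$-surrogate of complexity $(B,\rho)$ gives a $(2\delta',\alpha,N)$-stage of complexity $(O((\delta/\delta')^2(8^hF+B)),\ O(r+\rho))$.

**Correctness.** Clearly $U_0$ is a $\delta_0$-surrogate. Suppose $U_i$ is a $\delta_i$-surrogate for all $i\le j$. In iteration $g$, FILTER is applied with $\delta=2\delta_{j-g}$, so it increases $\alpha$ by
$$8\delta_{j-g}\,2^{-b-8-(b+1)g}=2^{-5-g}\delta_{j+1}.$$
Hence $\alpha\le\delta_{j+1}/16$ throughout, and the hypotheses of all three lemmas hold. After the loop, $\delta=4\delta_j$ and $N=2^{O(b)}$. At most $3(b+3)$ contractions follow.

By (S1), (S2) and $PV(x^-)=V(x)$,
$$V\le U_{j+1}\le V+\delta+\alpha\le V+\delta_{j+1}.$$
The estimator has standard deviation at most $2\delta\le\delta_{j+1}$. Put $f(x)=QU(x^-)=\nu(x)U(x)+(1-\nu(x))QU(x)$. Then $f\ge QU=Pf$. Adding $\alpha$ on live states preserves $Pf\le f$. So $U_{j+1}$ is a $\delta_{j+1}$-surrogate.

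**Complexity.** Let $(B_j,\rho_j)$ bound the complexity of $U_j$. The first filter has $N=T+1$, so its stage has cost $T^{O(b)}2^{O(b^2(j+1))}$ and uses $O(1)$ rounds. We absorb the power of $T$ by setting $B_0=T^{O(b)}$ and $\rho_0=1$.

In a later iteration $g$, the preceding value of the loop variable is at most $2g+1$. So $N$, $K$ and $\delta/\delta'$ are all at most $2^{O(b(g+1))}$. The iteration therefore changes the complexity by
$$F\leftarrow2^{O(b^2(g+1))}(F+B_{j-g}),\qquad r\leftarrow O(r+\rho_{j-g}).$$
From iteration $g$ onward there are at most $g+1$ iterations, and their values of $g+1$ sum to at most $3(g+1)$.

The contractions together need one $(h,w)$-comb with $w=2^{O(b)}$, followed by one batch of oracle calls. They multiply the cost by $2^{O(b^2)}$ and the rounds by two. Hence, for an absolute constant $C'$,
$$B_{j+1}\le\sum_{i\le j}2^{C'b^2(j+1-i)}B_i,\qquad \rho_{j+1}\le\sum_{i\le j}2^{C'(j+1-i)}\rho_i .$$
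Induction gives $B_J\le2^{(C'b^2+1)J}B_0$ and $\rho_J\le2^{(C'+1)J}$.

Let $k=\lceil\log_2(8/\varepsilon)\rceil$ and $J=\min\{k,\lfloor\log_2R/(C'+1)\rfloor\}$.

- If $J\ge1$, take $b=\lceil k/J\rceil$. Then $\rho_J\le R$, $k\le bJ\le2k$ and $b=O(1+k/\log2R)$. So $B_J\le(T/\varepsilon)^{O(b)}$.
- If $J=0$, then $R=O(1)$. Apply CONTRACT $3(k+1)$ times to the raw stage and output $\hat U(x_0)$. This needs one $(9(k+1),O(T^2))$-comb and one extra transition per slot. The shape can be drawn in advance, so one round and $T^{O(k)}$ expected samples suffice.

In both cases the root mean square error is at most $\sqrt2\cdot2^{-k}\le\varepsilon/4$. Abort before exceeding ten times the bound on the expected cost. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/16+1/10<1/3$. ∎

**Proof of Corollary 4.3.** The upper bound is Theorem 4.2. For the lower bound, take $m=\lceil7\log_22R\rceil$ and $b=\lfloor\log_2(n/10)/(5m)\rfloor$. If $b\ge4$, Theorem 4.1 applies and gives
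$$\log_2(\mathsf S+1)\ge\frac{b^2m}{40}-\frac m{14}-1\ge\frac{b^2m}{100}=\Omega\Big(\log n+\frac{\log^2n}{\log2R}\Big).$$
If $b<4$, then $\log n/\log2R=O(1)$, and $\mathsf S\ge T-1$ suffices. That bound follows from a deterministic path whose rewards are zero except for a last reward of 0 or 1. Neither case uses a relation between $T$ and $\varepsilon$.

For stopping rules, note that $PV(x)$ is the value of a copy of $x$ with reward zero. Estimate it within $\varepsilon/(2T)$, with failure probability $\varepsilon/(2T)$, by the median of $O(\log(T/\varepsilon))$ parallel runs. Stop if $Z(x)$ is at least the estimate. Each decision loses at most $\varepsilon/T$ in expectation.

Conversely, give the root in Appendix B.1 the reward $v_m+\gamma_m/2$. A wrong first decision loses $\gamma_m/2-o(1)$, and $\varepsilon\le\gamma_m/10$. So the first decision of an $\varepsilon$-optimal rule identifies $\beta^*$ with probability at least $2/3$. For the deterministic path, use root reward $1/2$. ∎

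### B.3 Proof of Lemma B.2

Tags have root mean square error at most $\zeta=\eta/(10N)$. In Steps 1 and 2, the tag is part of the state, and applying $Q$ includes drawing the next tag.

**Step 1: Escapes bound the benefit of stopping.** Consider the tagged minimization problem
$$\tilde W=\min\{\eta\ell,\tilde D\},\qquad\tilde D=\tilde a+Q\tilde W.$$
It satisfies $\tilde W\le2\delta$. Let $\kappa$ be the escape probability in step 1 of a probe, so that
$$\min\{1,\tilde a/\delta\}\le\kappa\le1/N+\tilde a/\delta.$$
For $l\in\{0,\dots,2K\}$, define $\phi_l$ on live states by $\phi_l=1$ if $\ell\le l$ and $\phi_l=(1-\kappa)Q\phi_l$ otherwise. A probe with return threshold $l$ escapes with probability
$$e_l=1-Q\phi_l+\kappa Q\phi_l.$$
We prove by backward induction that
$$\tilde W\le\eta l+6\delta(1-\phi_l),\qquad\text{and}\qquad\tilde D\le\eta l+6\delta e_l\ \text{ if }\tilde a<\delta.\tag{B.2}$$

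For the second inequality, suppose $\tilde a<\delta$. If $Q\phi_l\ge1/2$, then
$$\tilde D\le\delta\kappa+\eta l+6\delta(1-Q\phi_l)\le\eta l+6\delta e_l.$$
Otherwise $e_l>1/2$, and $\tilde D\le3\delta\le6\delta e_l$.

The first inequality is immediate at $\dagger$ and when $\ell\le l$. If $\ell>l$ and $\tilde a\ge\delta$, it holds because $\phi_l=0$. In the remaining case, $1-\phi_l=e_l$ and $\tilde W\le\tilde D$.

**Step 2: Losses do not accumulate.** Let $d$ be the probability of discarding a state given its tag, and let $s=(\tilde D-\eta\ell)_+$. If $\tilde a\ge\delta$, then $d=0$. Otherwise $d\le(1-e_\ell)^{6K}\le1/(1+6Ke_\ell)$, and (B.2) gives $s\le6K\eta e_\ell$. In both cases,
$$d(s+\eta)\le\eta.$$

When stopping is allowed only at kept states, the value satisfies
$$\tilde W'=(1-d)\min\{\eta\ell,\tilde D'\}+d\tilde D',\qquad\tilde D'=\tilde a+Q\tilde W'.$$
Suppose inductively that $\tilde D'\le\tilde D+\eta$. If $s=0$, then $\tilde W'\le\tilde D'\le\tilde W+\eta$. If $s>0$, then $\tilde W'\le\eta\ell+d(s+\eta)\le\tilde W+\eta$. So $\tilde W'\le\tilde W+\eta$ everywhere.

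**Step 3: Removing the tags.** Put $\bar c=\min\{c,2\delta\}$. Equation (A.1) also holds with $\bar c$. For a stopping time $\sigma$, let $I(\sigma)=\mathbb E[A_\sigma+\bar c(X_\sigma)]$, and let $\tilde I(\sigma)$ be its expected tagged cost. The event $\{t\le\sigma\}$ is decided before tag $t$ is drawn. Using (A.2),
$$-E\le\tilde I-I\le\eta+E,\qquad E:=2\zeta\,\mathbb E(\sigma+1)\le\frac\eta5\Big(3+\frac I\delta\Big).$$

The optimal rule for $W$ has $I\le\delta$, so $\mathbb E\tilde W\le W+2\eta$. By Step 2, the optimal rule for $\tilde W'$ then has
$$I\le W+3\eta+\frac\eta5\Big(3+\frac I\delta\Big).$$
Since $\eta\le\delta/4$, this gives first $I\le2\delta$ and then $I\le W+4\eta$.

Let $W'$ be the minimum of $I$ over rules that stop only at kept states or at $\dagger$. We have shown $W'\le W+4\eta$ everywhere. Where $c>2\delta$, we have $W=a+QW$, so $a+QW'\le W+4\eta\le2\delta$. Replacing $\bar c$ by $c$ therefore leaves the Bellman equation of $W'$ unchanged.

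Thus $U-W'$ is the optimal reward when stopping only at kept states, and
$$Q'V_{Q'}=Q(U-W')\ge QV_Q-4\eta.$$
Moreover $Q'=P_{\nu\pi}$, where $\pi(x)$ is the probability of keeping $x$, and $Q'U\le U$ by optional stopping. This proves (S1) and (S2).

**Step 4: Few states are kept.** On live tagged states,
$$\phi_l-Q\phi_l=\mathbf 1\{\ell\le l\}e_l-\kappa Q\phi_l.$$
Let $\bar\phi_l$ be the average of $\phi_l$ over the tag, and put $\omega=2/N+a/\delta$. The average of $\kappa$ is at most $\omega$. So is the probability of a free pass or of $\tilde a\ge\delta$. A union bound over the probes gives
$$\pi\le\omega+6K\sum_{l=0}^{2K}\big(\bar\phi_l-Q\bar\phi_l+\omega\big).$$

A stopping time $\sigma'$ of the $Q'$-chain corresponds to a stopping time $\sigma$ of the $Q$-chain with the same final state, and
$$\mathbb E\sigma'\le2+\mathbb E\sum_{t<\sigma}\pi(X_t).$$
Write $\Delta=(V(x)-\mathbb EV(X_\sigma))/\delta\ge0$. The expected sum of $\bar\phi_l-Q\bar\phi_l$ over $t<\sigma$ telescopes to at most one. By (S3) and (A.2), the expected sum of $\omega$ is at most $3(1+\Delta)$. Hence $\mathbb E\sigma'\le O(K^2)(1+\Delta)$, which proves (S3).

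**Step 5: Combs and the oracle.** A probe is capped by its coins of probability $1/N$, which can be drawn in advance. So one keep test needs a comb of width $6KN$ followed by one batch of oracle calls. It costs $(NK)^{O(h)}F$ samples and $2r$ rounds.

To draw a $Q'$-path whose length $G'$ is geometric with mean $w$, draw $G'$ and the free passes first. Simulate $Q$ up to the $G'$-th free pass, and use the first $G'$ kept states. The simulated length is geometric with mean $wN$. We can therefore draw an $(h,w)$-comb of $Q'$ as follows. Draw an $(h,wN)$-comb of $Q$, test all its non-root vertices in parallel, and delete the unused vertices with their sub-combs. This costs $w^{3h}(NK)^{O(h)}F$ samples and $3r$ rounds.

For the oracle, keep $\hat U$. Simulate $Q$ up to the first free pass $G\ge1$, and test the vertices in parallel. Let $\tau\le G$ be the first positive time at which the state is kept or is $\dagger$. Using fresh oracle calls, set $\hat a'=\sum_{t<\tau}\hat a(X_t)$. Its mean is $U-Q'U$.

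At a discarded state, $a$ is at most $\delta$ plus the absolute tag error. Hence
$$|\hat a'-a(x)|\le\sum_{t<G}\big(\delta+|\text{tag error}_t|+|\text{fresh error}_t|\big).$$
Since $G$ is independent of the path and the errors, the right side has $L^2$ norm $O(N\delta)$. Averaging $O(N^2)$ parallel copies gives (S4) within the stated complexity. ∎

### B.4 Proof of Lemma B.3

**Step 1: A prophet inequality.** Let $H_\infty=\min_{t\ge0}(A_t+c(X_t))$. For $s\in(0,\delta)$, let $\sigma$ be the first $t$ with $A_t+c(X_t)<s$ or $A_{t+1}\ge s$. Then $A_\sigma<s$.

If the first condition holds at $\sigma$, then $A_\sigma+W(X_\sigma)<s$. Otherwise $H_\infty\ge s$ and $A_\sigma+W(X_\sigma)<s+\delta$. By (A.1), $A_t+W(X_t)$ is a submartingale, so
$$W(x)\le s+\delta\Pr(H_\infty\ge s).$$
Integrating over $s\in(0,W(x))$ gives
$$\mathbb E\min\{\delta,H_\infty\}\ge\frac{W^2}{2\delta}\ge W-\frac\delta2.\tag{B.3}$$

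**Step 2: Truncation and noise.** Let $H^0$ be $H$ computed with the exact $a$ and $c$. Then
$$\mathbb E|H-H^0|\le2\,\frac{q\delta}{64}\,\mathbb EG\le\frac\delta{32}.$$
At a live state, $H=-\delta$ with probability $q$. Otherwise $H=\min\{\hat c_0,\hat a_0+H(X_1)\}$. So both $\Pi=\mathbb EH$ and $\mathbb EH^0$ satisfy
$$\Pi\le-q\delta+(1-q)\min\{c,\ a+Q\Pi\}.\tag{B.4}$$
By backward induction, $\mathbb EH^0\le W$.

Now let $\sigma$ be the first $t$ with $X_t=\dagger$ or $A_{t+1}\ge2\delta$. By (A.2), $\mathbb E\sigma\le4N$, so $\Pr(G\le\sigma)\le5Nq$. If $G>\sigma$, then $H^0\ge\min\{\delta,H_\infty\}$. In all cases $H^0\ge-\delta$. Since $10Nq\delta=\delta/32$, (B.3) yields
$$\frac{W^2}{2\delta}-\frac\delta{16}\le\Pi\le W+\frac\delta{32}.$$

**Step 3: The new stage.** On live states, these bounds give
$$V\le V_Q+\alpha\le U'\le V_Q+\frac\delta2+\frac\delta{16}+\frac\delta{32}+\alpha\le V_Q+\frac{3\delta}4.$$
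They also give $a+Q\Pi\ge-\delta$, so (B.4) implies $\Pi\le a+Q\Pi$. This says $Q(U-\Pi)\le U-\Pi$, and hence $QU'\le U'$. Thus (S2) holds. Condition (S1) is unchanged, and (S3) only weakens when $\delta$ decreases.

**Step 4: The oracle.** By (A.1), every state has $c\le\delta$ or $a\le\delta$. Considering the first $t<G$ with $c(X_t)\le\delta$, if any, shows that $-\delta\le H^0\le G\delta$. So $H$ has $L^2$ norm $O(N\delta)$.

Put $D=-H+\delta/32+\alpha$ on live states, and draw $Y\sim Q(x,\cdot)$. Then
$$\hat U(x)+D(x)\qquad\text{and}\qquad\hat a(x)+D(x)-D(Y)$$
are unbiased for $U'(x)$ and $(U'-QU')(x)$, with variance $O(N^2\delta^2)$. Averaging $O(N^2)$ copies gives (S4).

Three comb levels of width $O(N^2)$ suffice. The first supplies the copies and their transitions $Y$. The second supplies the paths for $H$, shortened as needed. The third supplies the slots for the averaged oracle calls. ∎

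### B.5 Proof of Lemma B.4

Let $U'$ be the surrogate. It satisfies $QU'\le U'$ and $V\le U'\le V_Q+\alpha+\delta'\le V_Q+2\delta'$, which is (S2). Conditions (S1) and (S3) carry over.

With $Y\sim Q(x,\cdot)$, the quantity
$$\hat a(x)+(\hat U'-\hat U)(x)-(\hat U'-\hat U)(Y)$$
is unbiased for $(U'-QU')(x)$. Its variance is $O(\delta^2)$, because $|U'-U|\le\delta$. One $Q$-transition can be read from an $(h,2)$-comb at cost $8^hF$. Averaging $O((\delta/\delta')^2)$ parallel copies gives (S4) with the stated complexity. ∎
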